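# Pure-Past Goals Do Not Capture Polynomial Reductions to Standard Planning: An Exponential Separation inside LTLf

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which temporally extended goals can be compiled into standard planning by adding fluents but no actions. Goals in Pure-Past LTL (PPLTL) can, with linear overhead, and PPLTL is as expressive as LTLf. One may therefore hope that every LTLf goal with a small compilation of this kind has a small pure-past formulation. We prove that this is false. We give LTLf goals of length $O(n)$ and temporal depth two that compile with $3n+3$ fluents and $O(n)$ derived predicates. Every equivalent PPLTL formula needs at least $2^{n-1}-1$ fluents in the pure-past compilation, and these take doubly exponentially many valuations. Exponential lower bounds also hold for pure-past dynamic logic, and for every action-preserving compilation in which at most $n-\log_2 n-2$ added fluents are mutually dependent. Finally, we give FOND problems of polynomial size that are solved by controllers with $O(n)$ bits of memory. When their outcomes are fair coins, a policy whose memory is the $m$ fluents of any PPLTL formula succeeds with probability at most $2(m+2)^2/2^n$. No complexity assumption is used.

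## 1. Introduction

Temporal logic has long been used to describe the goals of a planning agent (Bacchus and Kabanza, 1998), and its finite-trace variant LTLf (De Giacomo and Vardi, 2013) is now a common choice. Such goals are usually compiled into reachability goals, so that existing planners can be applied (Baier and McIlraith, 2006; Torres and Baier, 2015; Camacho et al., 2017). In fully observable nondeterministic (FOND) domains this cannot always be cheap, because planning for LTLf goals is 2EXPTIME-complete (De Giacomo and Rubin, 2018).

Pure-Past LTL (PPLTL) defines the same properties as LTLf (De Giacomo et al., 2020) and is much easier to compile. De Giacomo, Favorito and Fuggitti (2022) showed that one new fluent per temporal subformula is enough (see also Bonassi et al., 2025). Their compilation adds no actions and works for both classical and FOND planning. They describe PPLTL as a "sweet spot", with the proviso that the property at hand must have a short pure-past formula.

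How much does this proviso exclude? Some LTLf formulas have only exponentially large PPLTL equivalents (Artale et al., 2023). The standard examples, however, have doubly exponential deterministic automata (DFAs), so no action-preserving compilation handles them with few fluents. They leave open the best possible answer: that *whenever* an LTLf goal has a polynomial action-preserving compilation, one can be obtained by rewriting the goal in the pure past.

Our aim is to settle this question. The answer is negative already for formulas of temporal depth two. We construct LTLf goals $\varphi_n$ of length $O(n)$ with the following properties.

1. $\varphi_n$ has an action-preserving compilation of size $O(n)$, and a DFA with $2^{O(n)}$ states (Theorem 1).
2. Every equivalent PPLTL formula needs at least $2^{n-1}-1$ fluents, which take more than $2^{2^{n-1}}/3$ valuations. Exponential bounds also hold for the more expressive logic PPLDL, and for all action-preserving compilations without large cyclic dependencies (Theorem 3).
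3. Giving up equivalence does not help. In a FOND domain of polynomial size, a policy whose memory is a small PPLTL formula, whichever it is, almost never achieves the goal (Theorems 5 and 6).

The idea is as follows. The trace lists a sequence of long tables, and a pointer is followed from each table to the next. Each pointer is written in the trace, but only *after* the table in which it is used. A future formula can look ahead and read it. A compilation with one register can follow it. A pure-past formula can do neither: it sees the pointer too late, and it cannot feed the result of one lookup into the next more often than it has subformulas. It is therefore forced to remember exponentially many bits.

Section 2 recalls the logics, and Section 3 defines the compilations. Section 4 presents the goal and compiles it. Sections 5 and 6 prove the lower bounds for formulas and for policies. Section 7 discusses earlier work, and Section 8 concludes.

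## 2. Temporal Logics on Finite Traces

A *state* is a subset of a set $\mathcal F$ of fluents, and a *trace* is a finite nonempty sequence $\tau=s_0\cdots s_t$ of states. We write $[N]=\{0,\dots,N-1\}$.

PPLTL extends propositional logic with two operators:

- $\mathsf Y\psi$ holds at position $i$ iff $i\ge1$ and $\psi$ holds at $i-1$;
- $\psi_1\,\mathsf S\,\psi_2$ holds at $i$ iff $\psi_2$ holds at some $k\le i$ and $\psi_1$ holds at all $j$ with $k<j\le i$.

We abbreviate $\neg(\mathit{true}\,\mathsf S\,\neg\psi)$ by $\mathsf H\psi$. A trace satisfies a PPLTL formula if the formula holds at its last position.

LTLf has the mirror-image operators $\mathsf X$ and $\mathsf U$, with the usual abbreviations $\mathsf F$ and $\mathsf G$, and is evaluated at position $0$. The *length* of a formula is its number of symbols, with no sharing of subformulas. Its *temporal depth* is the maximal nesting of temporal operators.

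Pure-Past Linear Dynamic Logic (PPLDL) replaces $\mathsf Y$ and $\mathsf S$ by modalities $\langle\!\langle\rho\rangle\!\rangle\psi$, where
$$\rho::=\theta\mid\psi?\mid\rho+\rho\mid\rho;\rho\mid\rho^*.$$
A propositional formula $\theta$ moves from position $i\ge 1$ to $i-1$ if $s_i\models\theta$. A test $\psi?$ stays at $i$ if $\psi$ holds there. The formula $\langle\!\langle\rho\rangle\!\rangle\psi$ holds at $i$ iff $\rho$ can lead from $i$ to a position satisfying $\psi$. The *size* of a PPLDL formula is its number of distinct subformulas plus the total length of their expressions $\rho$, with each test counted as one symbol.

## 3. Compiling Goals into Standard Planning

### 3.1 Monitors

We first isolate the format of the compilation of De Giacomo et al. (2022).

**Definition 1.** A *monitor* over $\mathcal F$ is a tuple $\mathcal M=\langle Z,\sigma_0,\delta,o\rangle$. Here $Z$ is a finite set of new fluents, $\sigma_0\in2^Z$ is the initial valuation, $\delta:2^Z\times2^{\mathcal F}\to2^Z$ is the update function, and $o:2^Z\times2^{\mathcal F}\to\{\top,\bot\}$ is the output function. On a trace $s_0\cdots s_t$, let $\sigma_{i+1}=\delta(\sigma_i,s_i)$. The monitor *accepts* the trace if $o(\sigma_t,s_t)=\top$. It is a monitor *for* a goal if it accepts exactly the traces that satisfy the goal.

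A monitor given by Boolean circuits is an action-preserving compilation. The fluents $Z$ are added to the domain and the gates become derived predicates. Every action receives the same conditional effects, which implement $\delta$, and $o$ becomes the reachability goal. The new fluents are determined by the history, so the traces and strategies of the two problems correspond one to one. Our lower bounds allow $\delta$ and $o$ to be arbitrary functions.

The monitor $\mathcal M_\psi$ of De Giacomo et al. (2022) for a PPLTL formula $\psi$ has a fluent "$\mathsf Y\chi$" for each subformula $\mathsf Y\chi$, and for each subformula $\chi$ of the form $\chi_1\,\mathsf S\,\chi_2$. We call these the *fluents of* $\psi$. The next value of "$\mathsf Y\chi$" is the current value of $\chi$, computed by unfolding
$$\chi_1\,\mathsf S\,\chi_2\equiv\chi_2\lor(\chi_1\land\mathsf Y(\chi_1\,\mathsf S\,\chi_2)).$$
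A lower bound on the number of fluents is thus a lower bound on the number of distinct subformulas.

### 3.2 Layered Monitors

A monitor built by induction on a formula has one part for each subformula, and information flows only from inner to outer parts.

**Definition 2.** A *layering* of a monitor is an ordered partition $Z_1,\dots,Z_d$ of $Z$ such that the next value of $Z_\ell$ depends only on the current state and on $Z_1,\dots,Z_\ell$. Fixing the state and the values of $Z_1,\dots,Z_{\ell-1}$ gives a map $2^{Z_\ell}\to2^{Z_\ell}$. Let $T_\ell$ be the set of all compositions of such maps, including the identity. The monitor is *$(d,\mu)$-layered* if it has a layering with $d$ layers and $|T_\ell|\le\mu$ for all $\ell$.

Intuitively, once the earlier layers are known, $\log_2\mu$ bits describe the effect of any stretch of the trace on a layer.

The *dependency graph* of a monitor has an edge from $z\in Z$ to $z'\in Z$ if the next value of $z'$ depends on $z$. The *feedback* of the monitor is the size of the largest strongly connected component of this graph.

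**Lemma 1.**

- (i) If the PPLTL formula $\psi$ has $m$ fluents, then $\mathcal M_\psi$ is $(m,3)$-layered.
- (ii) Every PPLDL formula of size $S$ has a $(d,2^{O(S^2)})$-layered monitor with $O(S)$ fluents and $d\le S$.
- (iii) Every monitor with feedback at most $s$ is $(d,2^{s2^s})$-layered for some $d$.

*Proof.* (i) Make each fluent "$\mathsf Y\chi$" a layer, in order of the length of $\chi$. Its update mentions only earlier fluents and, if $\chi=\chi_1\,\mathsf S\,\chi_2$, the fluent itself. In that case the update has the form $z\mapsto\alpha\lor(\beta\land z)$. So every map is the identity or one of the two constants.

(ii) Use one layer for each subformula $\langle\!\langle\rho\rangle\!\rangle\chi$, innermost first. Take a nondeterministic automaton for $\rho$ with $e=O(|\rho|)$ states, whose edges are empty moves, tests or backward steps. Let $b_i(q)$ say that some accepting path from state $q$ at position $i$ ends at a position satisfying $\chi$, and let $b_{-1}=0$.

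Such a path either stays at $i$, or makes a first step to $i-1$ and continues from there. Hence $b_i=A_ib_{i-1}\lor a_i$ for a Boolean matrix $A_i$ and a Boolean vector $a_i$. Both are determined by $s_i$ and the values of proper subformulas at $i$, and so by $s_i$ and the earlier layers. The layer stores $b_{i-1}$, and the value of the subformula is the entry of $b_i$ for the initial state. Maps $b\mapsto Ab\lor a$ are closed under composition, and there are at most $2^{e^2+e}$ of them.

(iii) Take the strongly connected components in topological order. A set with $2^s$ elements has $2^{s2^s}$ self-maps. ∎

## 4. An LTLf Goal with a Linear Compilation

Throughout, $n\ge2$ and $N=2^n$.

### 4.1 The Goal

The goal uses the fluents $g,\ c_0,\dots,c_n,\ v_0,\dots,v_{n-1},\ r_0,r_1$. We read bits with the least significant first. In a state, the *counter* is the number $c_0\cdots c_n$, the *key* is $c_0\cdots c_{n-1}$, and the *value* is $v_0\cdots v_{n-1}$. A *row* is a state in which $g$ holds. A trace is *well formed* if:

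- the counter starts at $0$, increases by one modulo $2N$ after each row, and is otherwise unchanged;
- $r_b$ holds exactly in the rows with key $N-1$ and $c_n=b$;
- the last state satisfies $r_0\lor r_1$.

The rows of a well-formed trace list the keys $0,\dots,N-1$ some number $T\ge1$ of times. Their values define *tables* $f_0,\dots,f_{T-1}:[N]\to[N]$. The *pointers* of the trace are
$$x_0=0,\qquad x_{i+1}=f_i(x_i).$$

**Definition 3.** A well-formed trace is *honest* if $f_i(N-1)=x_i$ for all $i<T$. Its *final pointer* is $x_T$.

Intuitively, the last row of each table reports the pointer with which the table was entered. To express this in LTLf, let
$$
\begin{aligned}
\mathit{flip}_j&=c_j\leftrightarrow\mathsf X\neg c_j,\\
\mathit{step}&=(\mathit{flip}_0\leftrightarrow g)\land\textstyle\bigwedge_{j=1}^{n}\big(\mathit{flip}_j\leftrightarrow(c_{j-1}\land\mathsf X\neg c_{j-1})\big),\\
\mathit{mark}&=\textstyle\bigwedge_{b\in\{0,1\}}\big(r_b\leftrightarrow(g\land c_0\land\dots\land c_{n-1}\land c_n{=}b)\big),\\
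\mathit{wf}&=\textstyle\bigwedge_{j\le n}\neg c_j\land\mathsf G\big(\mathit{mark}\land(\mathsf X\mathit{true}\to\mathit{step})\land(\mathsf X\mathit{true}\lor r_0\lor r_1)\big),\\
\mathit{nx}_{b,j}&=\neg r_b\,\mathsf U\,(r_b\land v_j),\\
\mathit{link}_b&=\Big(g\land c_n{=}b\land\mathsf F r_{1-b}\land\textstyle\bigwedge_{j<n}(c_j\leftrightarrow\mathit{nx}_{b,j})\Big)\to\textstyle\bigwedge_{j<n}(v_j\leftrightarrow\mathit{nx}_{1-b,j}),
\end{aligned}
$$
where $c_n{=}b$ stands for the corresponding literal. The goal is
$$\varphi_n=\mathit{wf}\land\textstyle\bigwedge_{j<n}\neg\mathit{nx}_{0,j}\land\mathsf G(\mathit{link}_0\land\mathit{link}_1).$$

**Lemma 2.** The formula $\varphi_n$ has length $O(n)$ and temporal depth two. A trace satisfies it iff the trace is honest.

*Proof.* The connective $\leftrightarrow$ is nested at most twice, so expanding it costs a constant factor. Every temporal operator other than the two occurrences of $\mathsf G$ has propositional arguments.

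The formula $\mathit{step}$ says that bit $0$ flips exactly after a row, and that each other bit flips exactly when the bit below it falls from $1$ to $0$. Hence $\mathit{wf}$ defines the well-formed traces.

On such a trace, let $a_i=f_i(N-1)$. The second conjunct of $\varphi_n$ says that $a_0=0$. Consider a row of table $i$, and let $b=i\bmod2$. There the formulas $\mathit{nx}_{b,j}$ give the bits of $a_i$. The formula $\mathsf Fr_{1-b}$ holds iff $i+1<T$, and then the formulas $\mathit{nx}_{1-b,j}$ give the bits of $a_{i+1}$. So the last conjunct says that $f_i(a_i)=a_{i+1}$ whenever $i+1<T$. By induction on $i$, these conditions hold iff $a_i=x_i$ for all $i<T$. ∎

### 4.2 The Compilation

We now describe a monitor $\mathcal R_n$ that follows the pointer.

**Fluents.** There are an $(n+1)$-bit register $\mathit{cnt}$, two $n$-bit registers $x$ and $y$, and two flags $\mathit{found}$ and $\mathit{ok}$.

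**Initial State.** The flag $\mathit{ok}$ is true and all other new fluents are false.

**Derived Predicates.** Let $\mathit{hit}=g\land\neg\mathit{found}\land(\text{key}=x)$ and $\mathit{end}=g\land(\text{key}=N-1)$. Define
$$
\begin{aligned}
\mathit{cnt}'&=(\mathit{cnt}+g)\bmod 2N,\\
x'&=\text{value if }\mathit{hit}\text{, and }x\text{ otherwise},\\
\mathit{found}'&=(\mathit{found}\lor\mathit{hit})\land\neg\mathit{end},\\
y'&=x'\text{ if }\mathit{end}\text{, and }y\text{ otherwise},\\
\mathit{ok}'&=\mathit{ok}\land(\text{counter}=\mathit{cnt})\land\mathit{mark}\land(\mathit{end}\to\text{value}=y).
\end{aligned}
$$

**Domain Actions.** Every action copies the primed values into the new fluents.

**Goal.** The reachability goal is $\mathit{ok}'\land\mathit{end}$.

**Theorem 1.** $\mathcal R_n$ is a monitor for $\varphi_n$ with $3n+3$ fluents, $O(n)$ gates and feedback at most $n+1$. The minimal DFA of $\varphi_n$ has at most $2^{3n+4}$ states.

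*Proof.* The checks on the counter, on $\mathit{mark}$ and on the last state enforce well-formedness. Suppose that, when table $i$ begins, $x=y=x_i$ and $\mathit{found}$ is false, as is the case for $i=0$. Then $\mathit{hit}$ holds exactly once in the table, in the row with key $x_i$, and sets $x$ to $x_{i+1}$. The last row is compared with $y=x_i$ and restores the assumption for table $i+1$. So exactly the honest traces are accepted.

The increment, the comparisons and the selections take $O(n)$ gates. Apart from self-loops, cycles of the dependency graph involve only $x$ and $\mathit{found}$. A DFA needs to store only the valuation and the latest output. ∎

## 5. Lower Bounds for Pure-Past Goals

In this section we show that a small layered monitor loses track of the pointer. We will reuse the argument for the traces of a planning domain, so we allow some freedom in how tables are written. Let $P=[N-1]$ be the set of all keys but the last.

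**Definition 4.** A *presentation* consists of sequences of states $u_i(f)$ and $w_i(a)$, possibly over additional fluents, for all $f:P\to[N]$ and $a\in[N]$. The index $i$ ranges over the natural numbers or over an initial segment of them. Every concatenation
$$u_0(f_0)\,w_0(a_0)\cdots u_i(f_i)\,w_i(a_i)$$
must be well formed, and its $j$-th table must be $f_j$ extended by $N-1\mapsto a_j$.

The *plain* presentation has only rows and no bound on $i$: the sequence $u_i(f)$ lists the first $N-1$ rows of a table, and $w_i(a)$ is its last row.

Fix a presentation and a $(d,\mu)$-layered monitor. From now on, honest traces are those of the presentation. Let $K$ be the number of valuations that the monitor reaches on prefixes of honest traces.

**Lemma 3.** Let $\ell<d$, let $\alpha$ be a valuation of the first $\ell$ layers, and let $u$ be a sequence of states. There are a valuation $\beta$ of the first $\ell$ layers and a map $t\in T_{\ell+1}$ with the following property. From any valuation that is $(\alpha,z)$ on the first $\ell+1$ layers, reading $u$ leads to $(\beta,t(z))$ on these layers.

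*Proof.* The successive values of the first $\ell$ layers are determined by $\alpha$ and $u$. They in turn determine the successive maps applied to layer $\ell+1$. Let $t$ be the composition of these maps. ∎

We call $(\beta,t)$ the *summary* of $u$ from $\alpha$. Suppose that $\alpha$ is reached on an honest trace with $j$ tables. That trace followed by $u_j(f)$ is a prefix of an honest trace, for every $f$. Hence, as $f$ varies, **the sequences $u_j(f)$ have at most $K\mu$ different summaries from $\alpha$.**

The next theorem is the core of our results. Each table is used to hide the pointer from one more layer.

**Theorem 2.** Suppose that $K\mu\le2^{N/2}$ and that the presentation allows $d+1$ tables. Then there are $N/2$ honest traces with $d+1$ tables that have pairwise different final pointers and lead the monitor to the same valuation.

*Proof.* We prove the following claim by induction on $\ell=0,\dots,d$. There are a set $X\subseteq P$ of size $N/2$ and honest traces $\tau_x$, for $x\in X$, such that $\tau_x$ has $\ell+1$ tables and final pointer $x$, and all $\tau_x$ lead to the same valuation of the first $\ell$ layers.

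- *Base case.* The trace $u_0(f)\,w_0(0)$ is honest and has final pointer $f(0)$, which is arbitrary. Since $|P|\ge N/2$, the claim holds for $\ell=0$.

- *Inductive step.* Assume the claim for some $\ell<d$, with common valuation $\alpha$, and let $j=\ell+1$. Group the functions $f:P\to P$ by the summary of $u_j(f)$ from $\alpha$. Some group $\mathcal C$, with summary $(\beta,t)$, satisfies
$$|\mathcal C|\ge|P|^{|P|}/(K\mu)\ge|P|^{|P|}\,2^{-N/2}.$$
Let $Y_x=\{f(x):f\in\mathcal C\}$. If $|Y_x|<N/2$ for all $x\in X$, then $|Y_x|\le N/2-1<|P|/2$ for these $x$. This would give
$$|\mathcal C|\le\prod_{x\in P}|Y_x|<|P|^{|P|}\,2^{-N/2},$$
a contradiction. So we can fix $x\in X$ with $|Y_x|\ge N/2$.

  For each $y\in Y_x$ choose $f^y\in\mathcal C$ with $f^y(x)=y$, and let
$$\tau'_y=\tau_x\;u_j(f^y)\;w_j(x).$$
This trace is honest, has $\ell+2$ tables, and has final pointer $y$. Let $z$ be the value of layer $\ell+1$ after $\tau_x$. By Lemma 3, after $u_j(f^y)$ the first $\ell+1$ layers have the value $(\beta,t(z))$, which does not depend on $y$. The suffix $w_j(x)$ does not depend on $y$ either. So all $\tau'_y$ lead to the same valuation of the first $\ell+1$ layers, and any $N/2$ of them prove the claim.

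The case $\ell=d$ is the theorem. ∎

We can now state the separation.

**Theorem 3 (Separation).** Every $(d,\mu)$-layered monitor for $\varphi_n$ reaches more than $2^{2^{n-1}}/\mu$ valuations, whatever $d$ is. In particular:

- (i) Every PPLTL formula $\psi$ equivalent to $\varphi_n$ has at least $2^{n-1}-1$ fluents, and $\mathcal M_\psi$ reaches more than $2^{2^{n-1}}/3$ valuations.
- (ii) Every PPLDL formula equivalent to $\varphi_n$ has size $\Omega(2^{n/2})$.
- (iii) Every monitor for $\varphi_n$ with feedback at most $n-\log_2n-2$ reaches more than $2^{2^{n-2}}$ valuations, and so has more than $2^{n-2}$ fluents.

*Proof.* Use the plain presentation and suppose that $K\mu\le2^{N/2}$. Since $N/2\ge2$, Theorem 2 gives honest traces $\tau$ and $\tau'$ with $d+1$ tables and final pointers $x\ne x'$ that lead to the same valuation. Append $u_{d+1}(f)\,w_{d+1}(x)$ to both, for any $f$. The monitor gives the same answer on the two extensions, but only the first is honest. This contradicts Lemma 2. Hence $K\mu>2^{N/2}$.

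The three cases follow from Lemma 1. In (i), a formula with $m$ fluents has $3\cdot2^m\ge 3K>2^{N/2}$, so $m\ge N/2-1$. In (ii), $\log_2(K\mu)=O(S^2)$. In (iii), $\log_2\mu\le s2^s\le N/4$. ∎

The bound on fluents in (i) does not need equivalence on all traces. If $m\le N/2-2$, the two extensions in the proof have $m+2\le N/2$ tables. So the formula already errs on a trace with at most $2^{2n-1}$ states.

### 5.1 Tightness

The bound on feedback in (iii) is optimal up to an additive $\log_2n+3$, by Theorem 1. Temporal depth two is also optimal. A formula of depth one is a Boolean combination of atoms and of formulas $\mathsf X\theta$ and $\theta_1\,\mathsf U\,\theta_2$ with propositional arguments, and each of these has a pure-past equivalent of linear length.

The bound on fluents in (i) is optimal up to a factor $O(n)$. For $q\in[N]$ and $j<n$, let
$$\mathit{tab}_{q,j}=\neg(g\land\text{key}{=}q)\,\mathsf S\,(g\land\text{key}{=}q\land v_j),\qquad
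\mathit{succ}_j=\textstyle\bigvee_q(\text{value}{=}q\land\mathit{tab}_{q,j}).$$
In the last row of table $i$, the formulas $\mathit{succ}_j$ give the bits of $f_i(f_i(N-1))$. With $r=r_0\lor r_1$, a well-formed trace is therefore honest iff it satisfies
$$\mathsf H\Big(r\to\textstyle\bigwedge_{j<n}\big(v_j\leftrightarrow\mathsf Y(\neg r\,\mathsf S\,(r\land\mathit{succ}_j))\big)\Big).$$
Well-formedness takes $O(n)$ further fluents, for a total of $n2^n+O(n)$.

Finally, Lemma 1(i) has a converse when the states carry a clock. In that setting, the sizes of the sets $T_\ell$ measure the pure-past cost of every goal.

**Theorem 4.** Consider traces with at most $2^h$ states, in which $h$ fluents give the position of each state in binary. On these traces, a monitor with layers $Z_1,\dots,Z_d$ is equivalent to a PPLTL formula with at most $h\sum_\ell\lceil\log_2|T_\ell|\rceil$ fluents. No bound on the Boolean part of the formula is claimed.

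*Proof.* We use the binary decomposition of Bentley and Saxe (1980). Assume that the current values of the layers before $\ell$ are defined by formulas. Then the map $t_i\in T_\ell$ applied at position $i$, encoded in $\lceil\log_2|T_\ell|\rceil$ bits, is a Boolean function of these formulas and of $s_i$.

Let $\mathit{load}_j$ be the propositional formula saying that $2^j$ divides $i+1$. For $j<h$, define encoded elements $B_j$ and $R_j$ of $T_\ell$ as follows:

- $B_0=t_i$, and $B_{j+1}$ is $R_j$ followed by $B_j$;
- each bit of $R_j$ is $\mathsf Y(\neg\mathit{load}_j\,\mathsf S\,(\mathit{load}_j\land\gamma))$, where $\gamma$ is the corresponding bit of $B_j$.

By induction on $j$, whenever $\mathit{load}_j$ holds, $B_j$ is the composition of the last $2^j$ maps up to $t_i$. So $R_j$ is the composition over the latest aligned block of length $2^j$ that ends before $i$, if there is one. Composing the $R_j$ for the one-bits $j$ of $i$, from highest to lowest, gives the composition of $t_0,\dots,t_{i-1}$. This defines the current value of layer $\ell$, at a cost of one fluent per bit of each $R_j$. The output is a Boolean function of all the layers and the current state. ∎

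## 6. Lower Bounds for Pure-Past Policies

One could try to escape Theorem 3 by planning for a pure-past goal that is not equivalent to the original one, but works in the given domain. We now rule this out.

A *policy with memory* $\mathcal M$ is a partial function from pairs $(\sigma_i,s_i)$ to applicable actions. These are the memoryless policies of the compiled domain, which is what FOND planners return. An execution ends when the policy is undefined. The policy is a *strong solution* if all its executions are finite and satisfy the original goal.

The FOND problem $\Gamma_n$ consists of the following components.

**Fluents.** We take the fluents of $\varphi_n$, further counter bits $c_{n+1},\dots,c_{2n-1}$, a fluent $\mathit{done}$, and fluents that record the current phase in the production of a row.

**Initial State.** The counter and the value are $0$, the fluents $g,r_0,r_1,\mathit{done}$ are false, and the first phase is active.

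**Domain Actions.** Each row is produced in a fixed order.

1. The bits $v_0,\dots,v_{n-1}$ are written one at a time. If the key is below $N-1$, a single action is applicable, and its two outcomes are the two values of the bit. If the key is $N-1$, the agent chooses the bit with one of two deterministic actions.
2. One action sets $g$, and sets $r_b$ if $\mathit{mark}$ requires it. It sets $\mathit{done}$ if all $2n$ counter bits are true, after which no action is applicable.
3. One action clears $g$, $r_0$, $r_1$ and the value, and increments the $2n$-bit counter.

Splitting cases on the lowest false counter bit gives an encoding of size polynomial in $n$.

**Goal.** The goal is $\varphi_n\land\mathsf F\mathit{done}$.

Thus the environment writes $N$ tables, except for their last rows, in which the agent must report the pointer. The value is cleared between rows, so the states that produce a row depend only on its counter and its value. They form a presentation with $N$ tables, and $K$ now refers to this presentation.

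**Theorem 5.** $\Gamma_n$ has a strong solution with memory $\mathcal R_n$. It has no strong solution whose memory is $(d,\mu)$-layered with $d\le N-2$ and $K\mu\le2^{N/2}$. In particular, it has no strong solution with memory $\mathcal M_\psi$ for any PPLTL formula $\psi$ with fewer than $2^{n-1}-1$ fluents.

*Proof.* During table $i$, the register $y$ of $\mathcal R_n$ holds $x_i$. Copying it into the last row is a strong solution.

Now take a strong solution with a memory as in the second claim. For every choice of outcomes, its execution is the corresponding honest trace with $N$ tables. So it generates the traces given by Theorem 2. After two of them, let the environment write the same table $d+1$, which exists because $d+1\le N-1$. The policy sees the same valuations and states in both cases, and therefore writes the same last row. One of the two executions is not honest, a contradiction.

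The last claim follows from Lemma 1(i), since $m\le N/2-2$ implies $3\cdot2^m\le2^{N/2}$. ∎

The domain is acyclic, so the same holds for strong-cyclic solutions. Next we show that small pure-past memories fail on almost all executions.

For a random variable $X$ with values in $[N]$ and a finite random variable $Y$, define
$$\varepsilon(X\mid Y)=\sum_{x,y}\Big(\Pr[X=x,Y=y]-\tfrac2N\Pr[Y=y]\Big)^+,$$
where $a^+=\max(a,0)$. This number lies in $[0,1]$. Intuitively, it is the probability mass that $Y$ concentrates beyond twice the uniform distribution. Below, $I$ denotes mutual information with natural logarithms.

**Lemma 4.**

- (i) If $Y'$ is a function of $Y$, then $\varepsilon(X\mid Y')\le\varepsilon(X\mid Y)$.
- (ii) Any function of $Y$ equals $X$ with probability at most $2/N+\varepsilon(X\mid Y)$.
- (iii) If $X$ is uniform, then $\varepsilon(X\mid Y)\le I(X;Y)$.

*Proof.* Item (i) follows from $(a+b)^+\le a^++b^+$. For (ii), keep in the sum only the pairs in which $x$ is the guess for $y$. For (iii), let $p_{x,y}=N\Pr[X=x\mid Y=y]$. Then
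$$\varepsilon(X\mid Y)=\sum_{x,y}\frac{\Pr[Y=y]}{N}(p_{x,y}-2)^+,\qquad I(X;Y)=\sum_{x,y}\frac{\Pr[Y=y]}{N}(p_{x,y}\ln p_{x,y}-p_{x,y}+1).$$
The function $p\ln p-p+1$ is nonnegative. It also exceeds $p-2$, because $p\ln p-2p+3$ has minimum $3-e>0$. ∎

**Theorem 6.** Let the outcomes in $\Gamma_n$ be independent fair coins. A policy with a $(d,\mu)$-layered memory achieves the goal with probability at most
$$\frac{2+2d\,(1+\ln(K\mu))}{2^n}.$$
If the memory is $\mathcal M_\psi$ for a PPLTL formula $\psi$ with $m$ fluents, the probability is at most $2(m+2)^2/2^n$.

*Proof.* We may assume $d\le N-2$, since otherwise the bound exceeds $1$. Toss all coins in advance. They define independent uniform functions $f_i:P\to[N]$, and hence a random honest trace, on which we run the monitor. On this trace, $x_{i+1}=f_i(x_i)$ if $x_i\in P$, and $x_{i+1}=N-1$ otherwise.

Let $A_\ell$ be the valuation of the first $\ell$ layers after $\ell+1$ tables, and let $\varepsilon_\ell=\varepsilon(x_{\ell+1}\mid A_\ell)$. The pointer $x_1$ is uniform and $A_0$ is constant, so $\varepsilon_0=0$. We show that, for $\ell<d$,
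$$\varepsilon_{\ell+1}\le\varepsilon_\ell+\tfrac2N\big(1+\ln(K\mu)\big).\tag{1}$$

Write $f=f_{\ell+1}$. Let $z$ be the value of layer $\ell+1$ after $\ell+1$ tables, and let $M_\alpha$ be the summary of $u_{\ell+1}(f)$ from $\alpha$. By Lemma 3, $A_{\ell+1}$ is a function of
$$Y=(A_\ell,\ z,\ x_{\ell+1},\ M_{A_\ell}).$$
Set $\eta(\alpha,x)=\varepsilon(f(x)\mid M_\alpha)$ for $x\in P$, and $\eta(\alpha,N-1)=1$. The function $f$ is independent of $(A_\ell,z,x_{\ell+1})$. So Lemma 4(i) gives
$$\varepsilon_{\ell+1}\le\varepsilon(x_{\ell+2}\mid Y)\le\sum_{\alpha,x}\Pr[A_\ell=\alpha,\,x_{\ell+1}=x]\;\eta(\alpha,x).$$
Each probability in this sum is at most $\frac2N\Pr[A_\ell=\alpha]$ plus the corresponding term of $\varepsilon_\ell$. Since $\eta\le1$, we obtain
$$\varepsilon_{\ell+1}\le\varepsilon_\ell+\tfrac2N\sum_\alpha\Pr[A_\ell=\alpha]\sum_x\eta(\alpha,x).$$
The entries $f(x)$ are independent and uniform. For each possible value $\alpha$ of $A_\ell$, the summary $M_\alpha$ takes at most $K\mu$ values. By Lemma 4(iii),
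$$\sum_{x\in P}\eta(\alpha,x)\le\sum_{x\in P}I(f(x);M_\alpha)\le I(f;M_\alpha)\le\ln(K\mu).$$
This proves (1).

If the policy succeeds, its execution is the honest trace, so it reports $x_{d+1}$ in table $d+1$. After an honest prefix with $d+1$ tables, its report is a function of $A_d$ and $f_{d+1}$. The latter is independent of $(A_d,x_{d+1})$. Applying Lemma 4(ii) for each value of $f_{d+1}$ bounds the probability of success by $2/N+\varepsilon_d$, and (1) gives the first claim. The second follows with $d=m$, $K\le2^m$ and $\mu=3$. ∎

## 7. Discussion

Our results separate two features of the compilation of De Giacomo et al. (2022). One is its format: a few deterministic fluents and no extra actions. The other is its construction by induction on a pure-past formula. The format handles $\varphi_n$ at linear cost, and the exponential loss comes from the construction alone. Lemma 1(ii) extends their compilation to PPLDL, as they proposed, and Theorem 3(ii) shows that this does not repair the loss.

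Artale et al. (2023) prove that LTLf and PPLTL can each be exponentially more succinct than the other. This is the closest earlier result. The properties behind that gap compare a position with one end of the trace, and $\mathit{link}_b$ uses the same kind of bitwise comparison. In the direction from future to past, those properties have doubly exponential DFAs. To our knowledge, no superpolynomial lower bound on pure-past fluents had been published for short LTLf goals with singly exponential DFAs.

Maler and Pnueli (1990) connect past formulas with cascades of reset automata, and prove that a cascade may need exponentially more configurations than the automaton it decomposes. Layered monitors are cascades in this sense, and Lemma 1(i) restates that connection. Borelli et al. (2025, 2026) show that "the trace has length at least $h$" needs $h$ reset components. These bounds do not come with short future formulas. For instance, the last property also needs LTLf formulas of length $\Omega(h)$.

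Ronca (2024) extends past temporal logic with operators given by transformation semigroups, combined in nonrecursive programs. For a fixed finite set of finite operators, such programs are monitors with bounded feedback. By Theorem 3(iii), they need $\Omega(2^n)$ definitions to express $\varphi_n$.

Papadimitriou and Sipser (1984) introduced pointer chasing in the study of communication rounds. The induction in Theorems 2 and 6 follows the round-by-round arguments of Nisan and Wigderson (1993), and measuring the error by a quantity finer than statistical distance is in the spirit of Yehudayoff (2020). Chen, Peng and Wu (2024) exploit the left-to-right flow of information in lower bounds for multi-layer transformers. Our additional ingredient is the delayed report. It makes every step of the chain locally checkable, so that a formula of depth two suffices, yet it arrives too late to help a layered monitor.

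Bacchus, Boutilier and Grove (1996) use pure-past formulas as the memory of decision processes with non-Markovian rewards. Theorem 6 shows that, for an LTLf objective, a polynomial memory of this kind can have exponentially small value where a linear register has value one.

Torres and Baier (2015) and Camacho et al. (2017) give compilations that add actions, and our bounds do not apply to these. Indeed, if the agent were given extra decisions with which to announce each pointer before its table, a small pure-past formula could check the announcements. Note also that our hard traces are exponentially long, and that we bound memory and reachable valuations, not the running time of a particular planner.

## 8. Conclusion

We have shown that pure-past logics do not capture the LTLf goals that have polynomial action-preserving compilations. A goal of linear length and temporal depth two can have a linear compilation while its pure-past equivalents are exponentially large. For PPLTL, the added fluents even take doubly exponentially many valuations, although the minimal DFA is singly exponential. The gap persists for policies that only need to succeed with noticeable probability.

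A goal language that covers all polynomially compilable LTLf goals must therefore allow a register to control its own updates, as $x$ does in $\mathcal R_n$. Our goal relies on the until operator. Whether a similar separation holds for goals built from $\mathsf X$, $\mathsf F$ and $\mathsf G$ alone is open.

## References

Artale, A., Geatti, L., Gigante, N., Mazzullo, A., and Montanari, A. (2023). LTL over finite words can be exponentially more succinct than pure-past LTL, and vice versa. In *TIME*.

Bacchus, F., Boutilier, C., and Grove, A. (1996). Rewarding behaviors. In *AAAI*.

Bacchus, F., and Kabanza, F. (1998). Planning for temporally extended goals. *Ann. Math. Artif. Intell.*, 22.

Baier, J. A., and McIlraith, S. A. (2006). Planning with first-order temporally extended goals using heuristic search. In *AAAI*.

Bentley, J. L., and Saxe, J. B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1.

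Bonassi, L., De Giacomo, G., Favorito, M., Fuggitti, F., Gerevini, A. E., and Scala, E. (2025). Planning for temporally extended goals in pure-past linear temporal logic. *Artif. Intell.*

Borelli, R., Geatti, L., Montali, M., and Montanari, A. (2025). On cascades of reset automata. In *STACS*.

Borelli, R., Bresolin, D., Geatti, L., Montanari, A., and Zavatteri, M. (2026). The Σ-chain product: A succinct model of automata (de)composition. arXiv:2607.16884.

Camacho, A., Triantafillou, E., Muise, C., Baier, J. A., and McIlraith, S. A. (2017). Non-deterministic planning with temporally extended goals: LTL over finite and infinite traces. In *AAAI*.

Chen, L., Peng, B., and Wu, H. (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.

De Giacomo, G., Di Stasio, A., Fuggitti, F., and Rubin, S. (2020). Pure-past linear temporal and dynamic logic on finite traces. In *IJCAI*.

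De Giacomo, G., Favorito, M., and Fuggitti, F. (2022). Planning for temporally extended goals in pure-past linear temporal logic: A polynomial reduction to standard planning. arXiv:2204.09960.

De Giacomo, G., and Rubin, S. (2018). Automata-theoretic foundations of FOND planning for LTLf and LDLf goals. In *IJCAI*.

De Giacomo, G., and Vardi, M. Y. (2013). Linear temporal logic and linear dynamic logic on finite traces. In *IJCAI*.

Maler, O., and Pnueli, A. (1990). Tight bounds on the complexity of cascaded decomposition of automata. In *FOCS*.

Nisan, N., and Wigderson, A. (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*, 22.

Papadimitriou, C. H., and Sipser, M. (1984). Communication complexity. *J. Comput. Syst. Sci.*, 28.

Ronca, A. (2024). The transformation logics. In *IJCAI*. arXiv:2304.09639.

Torres, J., and Baier, J. A. (2015). Polynomial-time reformulations of LTL temporally extended goals into final-state goals. In *IJCAI*.

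Yehudayoff, A. (2020). Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 29.
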